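# Projective Rigidity: What Classification Probes Reveal About Two Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The transferred discrepancy (TD) compares two representations through the predictions of output heads trained on them. For least-squares heads it is an explicit function of the canonical correlations. In practice, however, TD is measured as the fraction of inputs on which two classifiers disagree, and it is not known what this fraction says about the features. We answer this question for a class of features that includes all log-concave laws, with no assumption on how the two representations depend on each other. First, classifiers agree on linearly separable tasks exactly when one representation is a *projective* image of the other, and this statement is stable with constants independent of the width. Second, width removes the projective freedom. If a random separable task produces disagreement $\varepsilon$ at width $p$, then the CCA distance is $O(\varepsilon+1/p)$. If no such task produces more than $\varepsilon$, then every squared canonical correlation is at least $1-O(\varepsilon\log^2(1/\varepsilon)+1/p)$. We also prove converse bounds, and show that all four rates are optimal up to constants.

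## 1 Introduction

A learned representation is usually put to work by freezing it and fitting a linear head. Feng, Zhai, He, Wang and Dong [1] turned this practice into a way of comparing representations: fit one head on each, and measure how much the predictions differ. They called the result the transferred discrepancy. Under the square loss, they showed that its average over linearly realizable tasks is proportional to the distance $D_{CCA}=1-R^2_{CCA}$ of canonical correlation analysis (CCA).

Their experiments use a different quantity, $\mathrm{TD}_{cls}$, the rate at which two classification heads output different labels. It is reported next to $D_{CCA}$, but no theorem relates the two. The square-loss argument does not carry over. A regression head returns a linear function of the features, whereas a classifier returns only its sign. This leads to the following question:

<p align="center"><i>If two representations predict the same labels on downstream tasks, do they contain the same features?</i></p>

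The exact answer is no. Dividing all features by a positive affine function of the features preserves every separable task, and it can bring $D_{CCA}$ close to 1. We prove that, for features with regular low-dimensional marginals, these projective maps are the only obstruction, even approximately.

We then show that the obstruction fades with width. A projective map rescales each feature vector by an input-dependent factor. When both representations concentrate near a sphere, as whitened log-concave vectors do, this factor must be almost constant. The outcome is a classification counterpart of the identity in [1]:

$$c\,\mathrm{TD}_{avg}^2\;\le\; D_{CCA}\;\le\; C\left(\mathrm{TD}_{avg}+\frac1p\right).$$

Here $\mathrm{TD}_{avg}$ is the disagreement on a random separable task. We obtain a worst-case version as well, and construct examples showing that every term is needed.

## 2 Related Work

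Several works connect similarity measures to probes with real-valued outputs. GULP [2] compares ridge regression heads, and [3] expresses CCA, CKA and GULP as averages over linear decoding tasks. Like [1], both use the closed form of the head. The authors of [2] note that this closed form is lost for logistic regression, and they leave classification to future work.

The closest result in machine learning is [4], which bounds the mean canonical correlation by the distance between the logits of two models; see also [5]. These bounds need only one task, but they use the logits and depend on a conditioning parameter. Closeness of the predicted distributions on one task is not enough [6]. Our setting uses many tasks and an assumption on the feature laws. In return it needs only hard labels, and it involves no margin or condition number.

Theorem 1 is a stability version of the fundamental theorem of projective geometry, for which see [7]. In the plane, [8] proved that order types determine a sufficiently regular measure up to a projective map, and [9] proved that an orientation-preserving map of a large grid is nearly projective. Both require exact agreement of orientations. We allow errors on every task, arbitrary and unequal dimensions, and pairs in which neither representation is a function of the other. For log-concave features, our passage from projective to affine maps uses the thin-shell theorem of Klartag and Lehec [10].

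## 3 Transferred Discrepancy on Separable Tasks

Let $z=\Phi(\mathbf x)\in\mathbb R^p$ and $z'=\Phi'(\mathbf x)\in\mathbb R^{p'}$ be the features of a random input, with $2\le p\le p'$. We work with population risks. Whitening does not change the predictions of affine heads, so we assume that $z$ and $z'$ have mean zero and identity covariance. Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $D=\mathbb E[zz'^\top]$, and set

$$D_{CCA}=1-\frac1p\sum_{j=1}^p\sigma_j^2,\qquad D_{max}=1-\sigma_p^2 .$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\|\cdot\|=\|\cdot\|_2$. Let $V$ and $H$ be the spaces of affine functions of $z$ and of $z'$, and let $\Pi$ be the orthogonal projection of $L^2$ onto $H$. For a unit vector $w$,

$$\|w\cdot z-\Pi(w\cdot z)\|^2=1-|D^\top w|^2. \tag{1}$$

The average of (1) over $w$ is $D_{CCA}$, and its maximum is $D_{max}$.

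**Separable Task Set.** For $|w|=1$ and $|t|\le1$, consider the task with label $Y=\operatorname{sign}(w\cdot z-t)$. Fit an affine classifier on each representation by minimizing the 0–1 risk, and let $\mathrm{TD}_{cls}(Y)$ be the probability that the two classifiers disagree. The head on $z$ makes no errors. Hence $\mathrm{TD}_{cls}(Y)=\operatorname{err}(w\cdot z-t)$, where

$$\operatorname{err}(f)=\inf_{g\in H}\mathbb P(\operatorname{sign}f\ne\operatorname{sign}g).$$

Let $\mathrm{TD}_{avg}$ be the mean of $\mathrm{TD}_{cls}(Y)$ for uniform $w$ and $t$, and let $\mathrm{TD}_{max}$ be its supremum. Only tasks generated by $z$ are used. Section 5.1 explains why tasks that mix $z$ and $z'$ are unsuitable.

Theorems 1–3 also hold when both heads minimize the logistic risk. If a task is separable for a head, we use the limiting prediction along a minimizing sequence, which is the label itself.

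## 4 Theoretical Properties of $\mathrm{TD}_{cls}$

We first identify the transformations that classification probes cannot detect (4.1). We then compare $\mathrm{TD}_{cls}$ with CCA on average (4.2) and in the worst case (4.3). Proofs are in the appendix.

A $k$-dimensional *marginal* of $z$ is a vector $U^\top z$, where $U$ has $k$ orthonormal columns. The following assumptions are imposed on $z$ and $z'$ separately. Their joint law is arbitrary.

**Assumption 1 (regular marginals).** There are $K\ge1$ and a positive function $\rho$ such that every marginal of dimension at most 4 has a density $\varphi$ with these properties:

- $\varphi(x)\le Ke^{-|x|/K}$ everywhere, and $\varphi(x)\ge1/K$ for $|x|\le1/K$.
- For each $\eta\in(0,1)$, we have $\varphi\ge\rho(\eta)$ on some convex set of probability at least $1-\eta$.

**Assumption 2 (thin shell).** Every marginal $X$, of any dimension $k$, satisfies $\big\||X|^2-k\big\|_4\le K\sqrt k$.

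All log-concave laws satisfy both assumptions with universal $K$ and $\rho$. So do mixtures of Gaussians with a common covariance, with constants depending only on the Mahalanobis diameter of the set of means (Appendix A.1). Throughout, $c$, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$ and $\rho$.

### 4.1 Transformation Invariance

Call $z$ a *projective image* of $z'$ if $z=G/\lambda$ for some $G\in H^p$ and some $\lambda\in H$ that is positive almost surely. In that case

$$\operatorname{sign}(w\cdot z-t)=\operatorname{sign}(w\cdot G-t\lambda),$$

so every separable task transfers perfectly. Our first theorem is the converse, in a stable form.

**Theorem 1.** *Under Assumption 1, $\mathrm{TD}_{avg}=0$ if and only if $z$ is a projective image of $z'$. In general, there are $\lambda\in H$ with $\|\lambda\|=1$ and $G\in H^p$ such that*

$$\frac1p\,\mathbb E|\lambda z-G|^2\le C\,\mathrm{TD}_{avg}\log^4\frac2{\mathrm{TD}_{avg}},\qquad \max_{|w|=1}\|w\cdot(\lambda z-G)\|^2\le C\,\mathrm{TD}_{max}\log^4\frac2{\mathrm{TD}_{max}}.$$

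Expressions of the form $\varepsilon\log^k(2/\varepsilon)$ are read as 0 at $\varepsilon=0$. The denominator $\lambda$ is rarely small, since $\mathbb P(|\lambda|\le s)\le Cs$ by Lemma 1. Thus one projective map accounts for all the heads, although each head was trained on its own.

### 4.2 Connection With CCA

CCA is invariant under affine maps, which are the projective maps with constant $\lambda$. Assumption 2 forces the variance of $\lambda$ to be $O(\mathrm{TD}_{avg}+1/p)$. It also allows us to remove the logarithms.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$c\,\mathrm{TD}_{avg}^2\le D_{CCA}\le C\left(\mathrm{TD}_{avg}+\frac1p\right).$$

For wide representations, small CCA distance is therefore equivalent to small disagreement on a random separable task. The theorem also gives a meaning to large CCA distances. Once $D_{CCA}$ exceeds $2C/p$, the expected fraction of differing labels is at least $D_{CCA}/2C$, however the head on $z'$ is trained and however large $p'$ is.

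### 4.3 Worst-Case Analysis

The worst task is governed by the smallest canonical correlation, with different rates.

**Theorem 3.** *Under Assumptions 1 and 2,*

$$c\,\mathrm{TD}_{max}^3\le D_{max}\le C\left(\mathrm{TD}_{max}\log^2\frac2{\mathrm{TD}_{max}}+\frac1p\right).$$

Least-squares heads are the orthogonal projections onto $V$ and $H$. When $p=p'$, the difference of these projections has operator norm $\sqrt{D_{max}}$, the sine of the largest principal angle. Binary separable tasks therefore certify all regression tasks, including those that neither representation can solve.

**Corollary 1.** *Under Assumptions 1 and 2, if $p=p'$, then every square-integrable target $Y$ has square-loss transferred discrepancy at most*

$$C\left(\mathrm{TD}_{max}\log^2\frac2{\mathrm{TD}_{max}}+\frac1p\right)\operatorname{Var}(Y).$$

## 5 Examples

This section shows that Theorems 2 and 3 cannot be improved. The heads minimize the 0–1 risk.

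**Theorem 4.** *Let $p=p'\ge2$, and let $\varepsilon>0$ be smaller than a universal constant. With suprema taken over pairs of log-concave representations,*

$$\sup_{\mathrm{TD}_{avg}\le\varepsilon}D_{CCA}\asymp\varepsilon+\frac1p,\qquad \sup_{\mathrm{TD}_{max}\le\varepsilon}D_{max}\asymp\varepsilon\log^2\frac2\varepsilon+\frac1p,$$

$$\sup_{D_{CCA}\le\varepsilon}\mathrm{TD}_{avg}\asymp\varepsilon^{1/2},\qquad \sup_{D_{max}\le\varepsilon}\mathrm{TD}_{max}\asymp\varepsilon^{1/3}.$$

The upper bounds follow from Theorems 2 and 3. For the lower bounds it suffices to give one example for each term.

### 5.1 A Sanity Check

Let $z=\sigma z'+\sqrt\varepsilon N$, where $z'$ and $N$ are independent standard Gaussians and $\sigma^2=1-\varepsilon$. Then $D_{CCA}=\varepsilon$. The event $|\sigma w\cdot z'-t|\le\sqrt\varepsilon$ has probability $\gtrsim\sqrt\varepsilon$, and on it both labels have conditional probability $\gtrsim1$ given $z'$. Hence $\mathrm{TD}_{avg}\gtrsim\varepsilon^{1/2}$.

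The same pair explains our task set. Thresholding the whole representative task set of [1] would admit the label $\operatorname{sign}(z_1-z_1')$. Its optimal heads are $\operatorname{sign}(z_1)$ and $-\operatorname{sign}(z'_1)$, whose disagreement tends to 1 as the two representations become identical.

### 5.2 Does the Width Matter?

Let $U$ be uniform on $[-1,1]^{p-1}$, and let $S\ge1$ be independent of $U$, with a density and finite variance. Before whitening, put

$$z=(1/S,\,U),\qquad z'=(S,\,SU).$$

The vector $S\cdot(1,z)$ is a permutation of $(1,z')$. So the two representations separate exactly the same tasks, and $\mathrm{TD}_{max}=0$. The projection of $U_j$ onto $H$ is a multiple of $SU_j$, and their squared correlation is $(\mathbb ES)^2/\mathbb ES^2$. Therefore

$$D_{CCA}\ge\Big(1-\frac1p\Big)\frac{\operatorname{Var}S}{\mathbb ES^2}.$$

The right side can be arbitrarily close to $1-1/p$, so Theorem 2 needs an assumption on the feature laws.

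Now give $S$ the density proportional to $s^{p-1}e^{-ps}$ on $[1,\infty)$. The density of $z'$ is proportional to $e^{-ps}$ on the convex set $\{(s,u):s\ge1,\ |u|_\infty\le s\}$, so it is log-concave. The density of $1/S$ is proportional to $t^{-p-1}e^{-p/t}$ on $(0,1]$. Its logarithm has second derivative $((p+1)t-2p)/t^3\le0$, so $z$ is log-concave too.

The variable $S$ is a Gamma variable of shape $p$ and rate $p$, conditioned on an event of probability $\gtrsim1$. Its density is thus $O(\sqrt p)$, which gives $\operatorname{Var}S\gtrsim1/p$, and $\mathbb ES^2\lesssim1$. We conclude that $D_{max}\ge D_{CCA}\gtrsim1/p$, although no separable task distinguishes the pair.

### 5.3 Corrupting a Few Inputs

In the remaining examples, $z'$ is obtained from $z$ by a change of sign on a rare event, and it has the same law as $z$.

**Random Inputs.** Let $z$ be standard Gaussian. Put $z'=-z$ on an independent event of probability $\varepsilon$, and $z'=z$ otherwise. Then $\mathrm{TD}_{avg}\le\varepsilon$ and $D=(1-2\varepsilon)I$, so $D_{CCA}=4\varepsilon(1-\varepsilon)$.

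**Extreme Inputs.** Let $z$ have independent Laplace coordinates. Negate $z_1$ when $|z_1|>R$, where $R=\log(1/\varepsilon)/\sqrt2$. This event has probability $\varepsilon$, so $\mathrm{TD}_{max}\le\varepsilon$. With $a=\mathbb E[z_1^2;|z_1|>R]\ge\varepsilon R^2$, we have $D_{max}=4a(1-a)\gtrsim\varepsilon\log^2(2/\varepsilon)$.

**Borderline Inputs.** Let $z$ be standard Gaussian, and negate $z_1$ when $|z_1|<\tau\le1$. Then $D_{max}\lesssim\tau^3$. As a function of $z_1'$, the label $\operatorname{sign}(z_1)$ alternates over four intervals, each of probability $\gtrsim\tau$. Given the other coordinates, an affine head changes sign at most once, so it is wrong on the whole of one interval. Taking $\tau=c\varepsilon^{1/3}$ gives $D_{max}\le\varepsilon$ and $\mathrm{TD}_{max}\gtrsim\varepsilon^{1/3}$. This proves Theorem 4.

## 6 Conclusion and Future Work

Classification probes determine a regular representation up to a projective map. Under a thin-shell condition they determine it up to an affine map, with an optimal error of order $1/p$. This gives the quantity measured in the experiments of [1] a two-sided connection with CCA.

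Our results concern population risks, and the constants have not been optimized. Assumption 1 excludes features with atoms, such as ReLU units that are exactly zero with positive probability. Extending the analysis to such features, and to regularized heads, remains open.

## Broader Impact

This work is theoretical. It indicates when agreement between classifiers is evidence that two models share their features. The example in Section 5.2 shows that this inference can fail badly when the distributional assumptions are dropped.

## A Projective Rigidity of Transferred Discrepancy

### A.1 Verification of the Assumptions

Marginals of log-concave laws are log-concave. By [11, Theorem 5.14], an isotropic log-concave density $\varphi$ in dimension at most 4 is bounded above by a universal constant, and bounded below by a universal $c_0>0$ on the ball of radius $1/9$. The convex set $\{\varphi\ge c_0/2\}$ contains this ball and has volume at most $2/c_0$, so it is uniformly bounded. Log-concavity along rays then gives exponential decay. The convex set $\{\varphi\ge\rho\}$ misses probability at most $\int\min(\rho,Ke^{-|x|/K})\,dx$, which tends to 0 with $\rho$. This proves Assumption 1.

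Assumption 2 follows from [10, Corollary 1.3]: every isotropic log-concave $X\in\mathbb R^k$ satisfies $\mathbb P\big(\big||X|^2-k\big|\ge t\sqrt k\big)\le Ce^{-c\sqrt t}$.

A Gaussian mixture can be written as $\mu+N$, with $N$ standard Gaussian and $\mu$ independent, centered and bounded. Its whitened marginals have the form $A\mu+AN$, where the singular values of $A$ lie in $[c,1]$. In dimension at most 4, their densities lie between multiples of two fixed Gaussian densities. In dimension $k$, the centered $L^4$ norm of $|AN|^2$ is $O(\sqrt k)$, and the other terms of $|A\mu+AN|^2$ are $O(1)$ in $L^4$. Both assumptions follow.

### A.2 Lemmas for Theorem 1

Assumption 1 is in force from now on.

**Lemma 1.** *Let $g,r$ both lie in $H$, or both in $V$, with $\|g\|=1$. Then:*

1. *$\mathbb P(|g|\ge t)\lesssim e^{-ct}$. In particular $\|g\|_8\lesssim1$.*
2. *$\mathbb P(|g|\le s)\lesssim s$.*
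3. *$\mathbb E[|g|;\,|g|\le|r|]\lesssim\|r\|^2$.*
4. *$\mathbb P(\operatorname{sign}g\ne\operatorname{sign}(g+r))\lesssim\|r\|^{2/3}$.*

*Proof.* Let $h$ be another unit element of the same space. Both $g$ and $h$ are affine functions of a marginal $X$ of dimension at most 2, and both are bounded by $1+|X|$. This gives part 1. We claim that

$$\mathbb P(|g|\le s,\ |h|\ge t)\lesssim se^{-ct}. \tag{2}$$

For $s\ge1/4$ this follows from part 1. For $s<1/4$, write $g=m+\theta\cdot X$ with $m^2+|\theta|^2=1$. The event is empty if $\theta=0$. Otherwise it lies in a slab of width $2s/|\theta|$, and on it $|X|\ge\max\{t-1,\ 3/(4|\theta|)-1\}$. The density bound gives probability $\lesssim(s/|\theta|)e^{-c/|\theta|}e^{-ct}$, which proves (2).

Taking $t=0$ gives part 2. For $r=\delta h$, the expectation in part 3 is at most

$$\sum_{k\ge1}k\delta\,\mathbb P(|g|\le k\delta,\ |h|\ge k-1)\lesssim\delta^2 .$$

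The probability in part 4 is at most $Cs+\|r\|^2/s^2$ for every $s>0$, and we take $s=\|r\|^{2/3}$. ∎

By part 4, the infimum defining $\operatorname{err}(f)$ is attained on the unit sphere of $H$. For nonzero $f\in V$, let $\ell_f$ be a unit minimizer, chosen as a measurable function of $f/\|f\|$.

**Lemma 2.** *Let $f_1,\dots,f_m\in V$ be nonzero, with $m\le3$. Suppose that for each $s\in\{\pm1\}^m$, their sign vector lies in $\{s,-s\}$ with probability at least $\kappa$. If $\sum_i\operatorname{err}(f_i)\le\kappa/2$, then $\|\sum_ia_i\ell_{f_i}\|\ge c_\kappa|a|$ for all $a\in\mathbb R^m$.*

*Proof.* With probability at least $\kappa/2$, all nonzero terms $a_i\ell_{f_i}$ have the same sign. By Lemma 1, all $|\ell_{f_i}|$ exceed $c\kappa$ outside an event of probability $\kappa/4$. So the sum has modulus at least $c\kappa|a|$ with probability at least $\kappa/4$. ∎

The next lemma shows that linearly dependent tasks have almost linearly dependent heads.

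**Lemma 3.** *Suppose that $f_1,f_2\in V$ take each of the four sign patterns with probability at least $\kappa$, and that $\operatorname{err}(f_1)+\operatorname{err}(f_2)\le\kappa/2$. For every nonzero $f_3\in\operatorname{span}(f_1,f_2)$,*

$$\operatorname{dist}\big(\ell_{f_3},\operatorname{span}(\ell_{f_1},\ell_{f_2})\big)^2\le C_\kappa\sum_{i=1}^3\operatorname{err}(f_i).$$

*Proof.* Constants here may depend on $\kappa$. Write $\ell_i=\ell_{f_i}$, and let $\delta\le1$ be the distance. After negating some pairs $(f_i,\ell_i)$, we may assume that $f_3$ is a nonnegative combination of $f_1$ and $f_2$. Then

$$\mathbb P(\operatorname{sign}\ell_1=\operatorname{sign}\ell_2\ne\operatorname{sign}\ell_3)\le\sum_i\operatorname{err}(f_i). \tag{3}$$

Regard the $\ell_i$ as affine functions of a marginal of $z'$ of dimension $m\le3$. Choose a convex set $Q\subset\mathbb R^m$ of probability at least $1-\kappa/4$ on which the density is at least $\rho(\kappa/4)$. The upper density bound gives $Q\subset B(0,C)$.

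The signs of $\ell_1,\ell_2$ cut $Q$ into four convex pieces, each of probability at least $\kappa/4$. Each piece has volume $\gtrsim1$ and bounded diameter, so it contains a ball of radius $c$. The map $(\ell_1,\ell_2)$ sends the four centers into the four open quadrants. Hence some convex combination $x_0$ of the centers satisfies $\ell_1(x_0)=\ell_2(x_0)=0$. By convexity, $B(x_0,c)\subset Q$.

For affine $g$ we have $\|g\|\asymp|g(x_0)|+|\nabla g|$. Lemma 2 therefore gives $|a_1\nabla\ell_1+a_2\nabla\ell_2|\asymp|a|$, and in particular $m\ge2$. If $m=3$, let $\tau$ be the orthogonal coordinate along the line $\ell_1=\ell_2=0$, with $\tau(x_0)=0$. If $m=2$, omit $\tau$ and $\gamma_1$ below. The coordinates $(\ell_1,\ell_2,\tau)$ have bounded distortion, and in them $Q$ contains a cube $[-c_1,c_1]^m$.

Write $\ell_3=\alpha\ell_1+\beta\ell_2+\gamma_0+\gamma_1\tau$. Then $|\alpha|,|\beta|\lesssim1$ and $|\gamma_0|+|\gamma_1|\gtrsim\delta$. On one of the two intervals $\pm[c_1/2,c_1]$, the function $\gamma_0+\gamma_1\tau$ has a constant sign $s$ and modulus $\gtrsim\delta$. Take $\tau$ in that interval and $0<-s\ell_1,-s\ell_2<c_2\delta$. For small $c_2$, this box lies in $Q$ and $\ell_3$ has sign $s$ on it. The left side of (3) is therefore $\gtrsim\delta^2$. ∎

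We also need an $L^2$ stability estimate for Pexider's functional equation. Its proof uses the polynomial diagonalization familiar from the Kac model [12].

**Lemma 4.** *Let $(u_1,u_2,u_3)$ be uniform on the triangle $u_i\ge0$, $\sum u_i=1$. For bounded measurable $F_1,F_2,F_3$, there are numbers $\nu,b_1,b_2,b_3$ with*

$$\sum_i\|F_i(u_i)-\nu u_i-b_i\|^2\le2\Big\|\sum_iF_i(u_i)\Big\|^2 .$$

*Proof.* Let $q_n$ be the orthonormal polynomials for the law of $u_1$. The operator $F\mapsto\mathbb E[F(u_2)\mid u_1]$ is self-adjoint and sends $u^n$ to $(1-u)^n/(n+1)$. So $q_n$ is an eigenfunction, with eigenvalue $\mu_n=(-1)^n/(n+1)$. Expanding $F_i=\sum_nc_{in}q_n$ gives

$$\Big\|\sum_iF_i(u_i)\Big\|^2=\sum_n\Big[(1-\mu_n)\sum_ic_{in}^2+\mu_n\Big(\sum_ic_{in}\Big)^2\Big].$$

The term $n=0$ is nonnegative. The term $n=1$ equals $\frac32\sum_i(c_{i1}-\bar c)^2$, where $\bar c$ is the mean of the $c_{i1}$. For $n\ge2$ we have $-\frac14\le\mu_n\le\frac13$, so the term is at least $\frac12\sum_ic_{in}^2$. Approximating $F_i$ by $c_{i0}+\bar cq_1$ proves the claim. ∎

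### A.3 Rigidity in a Plane

For a two-dimensional subspace $E\subset\mathbb R^p$, let $\varepsilon(E)$ be the mean of $\operatorname{err}(\xi\cdot z-t)$ over unit $\xi\in E$ and $|t|\le1$. Let $X\in\mathbb R^2$ be the coordinates of $z$ in an orthonormal basis of $E$, and let $V_E$ be the space of affine functions of $X$.

**Lemma 5.** *There is a constant $\varepsilon_0>0$ with the following property. If $\varepsilon(E)\le\varepsilon_0$, there is a linear map $L:V_E\to H$ with $\|Lf\|\asymp\|f\|$ such that $\lambda_E=L1$ has norm 1 and, with $G_E=LX$ and $W=1+|X|+|\lambda_E|+|G_E|$,*

$$\mathbb E\frac{|\lambda_EX-G_E|^2}{W^4}\lesssim\varepsilon(E). \tag{4}$$

*If $\varepsilon(E)=0$, then $\lambda_E>0$ almost surely.*

*Proof.* Write $\varepsilon=\varepsilon(E)$. The vector $(L1)X-LX$ is unchanged by translations of $X$ and transforms linearly under linear maps. We may therefore make bounded changes of coordinates.

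Multiply $X$ by $10K$, so that its density is $\gtrsim1$ on the disc of radius 10. Identify nonconstant affine functions, up to positive multiples, with oriented lines, and give lines the measure $d\xi\,dt$. The integral of $\operatorname{err}$ over the lines meeting the disc is $O(\varepsilon)$.

By Lemma 1, $\operatorname{err}$ has a fixed modulus of continuity on this family. Its supremum is thus as small as we wish once $\varepsilon_0$ is small. Consequently, Lemmas 2 and 3 apply with uniform constants to any two lines that cross well inside the disc at an angle $\gtrsim1$. All pairs of lines used below are of this kind.

**Step 1: an open family of lines.** We use the classical construction of addition from three pencils of lines (see [13]). In coordinates $X=(x_1,x_2)$, put

$$h=1-x_1-x_2,\qquad f_{a,b}=h-ax_1-bx_2,\qquad (a,b)\in T=\{a,b\ge0,\ a+b\le1\}.$$

Apply a uniform random rotation and a uniform random translation of length at most 1 to the coordinates. Each of these lines, and each of $x_1,x_2,x_1-x_2$, then has bounded density with respect to $d\xi\,dt$. We may thus fix coordinates in which

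$$\operatorname{err}(h)+\operatorname{err}(x_1)+\operatorname{err}(x_2)+\operatorname{err}(x_1-x_2)+\int_T\delta_{a,b}^2\,da\,db\lesssim\varepsilon,$$

where

$$\delta_{a,b}^2=\varepsilon+\operatorname{err}(f_{a,0})+\operatorname{err}(f_{0,b})+\operatorname{err}(f_{a+b,0})+\operatorname{err}(f_{a,b}).$$

Note that $\delta_{a,b}$ is uniformly small. Error terms in $H$ are measured in the $L^2$ norm.

Lemma 3 gives $\ell_{x_1-x_2}=\alpha\ell_{x_1}-\beta\ell_{x_2}+O(\sqrt\varepsilon)$. Lemma 2, applied to each pair among these three lines, gives $|\alpha|,|\beta|\asymp1$. Put

$$g_0=\ell_h,\qquad g_1=\alpha\ell_{x_1},\qquad g_2=\beta\ell_{x_2}.$$

The lines $h,x_1,x_2$ form a triangle, so seven of their eight sign patterns have probability $\gtrsim1$. By Lemma 2, $\|\sum a_ig_i\|\asymp|a|$.

Lemma 3 shows that $\ell_{f_{a,0}}$ is close to $\operatorname{span}(g_0,g_1)$. Its projection onto this span has $g_0$-coefficient of modulus $\asymp1$, by Lemma 2 for the pair $(f_{a,0},x_1)$. The projection is therefore a multiple of $g_0-F_1(a)g_1$, with $F_1$ bounded. Define $F_2(b)$ in the same way from $f_{0,b}$ and $g_2$. Now

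$$f_{a,b}=f_{a,0}-bx_2=f_{0,b}-ax_1=f_{a+b,0}+b(x_1-x_2).$$

Three more applications of Lemma 3 give, with bounded coefficients depending on $(a,b)$,

$$\begin{aligned}\ell_{f_{a,b}}&=k_1\big(g_0-F_1(a)g_1\big)+k_1'g_2+O(\delta_{a,b})\\&=k_2\big(g_0-F_2(b)g_2\big)+k_2'g_1+O(\delta_{a,b})\\&=k_3\big(g_0-F_1(a+b)g_1\big)+k_3'(g_1-g_2)+O(\delta_{a,b}).\end{aligned}$$

Lemma 2 for $(f_{a,b},x_2)$ gives $|k_1|\gtrsim1$. Comparing the coefficients of $g_0$ shows that the $k_i$ agree up to $O(\delta_{a,b})$. The first two lines then yield

$$\ell_{f_{a,b}}=k_1\big(g_0-F_1(a)g_1-F_2(b)g_2\big)+O(\delta_{a,b}).$$

Comparing the sum of the coefficients of $g_1$ and $g_2$ with the third line gives

$$F_1(a)+F_2(b)-F_1(a+b)=O(\delta_{a,b}).$$

Apply Lemma 4 with $F_3(u)=-F_1(1-u)$. We obtain $F_1(a)=\nu a+b_1$ and $F_2(b)=\nu b+b_2$, up to errors $O(\sqrt\varepsilon)$ in $L^2(T)$. The numbers $\nu,b_1,b_2$ are bounded because $F_1$ and $F_2$ are. Define

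$$Lh=g_0-b_1g_1-b_2g_2,\qquad Lx_1=\nu g_1,\qquad Lx_2=\nu g_2,$$

and set $d(f)^2=\operatorname{err}(f)+\operatorname{dist}(\ell_f,\mathbb R\,Lf)^2$. We have shown that

$$\int_Td(f_{a,b})^2\,da\,db\lesssim\varepsilon. \tag{5}$$

By (5), there are parameters within $1/100$ of $(\frac12,0)$ and of $(0,\frac12)$ at which $d\lesssim\sqrt\varepsilon$. The two corresponding heads lie within $O(|\nu|+\sqrt\varepsilon)$ of $\mathbb R\,Lh$. Their lines cross transversally, so Lemma 2 forces $|\nu|\gtrsim1$. Hence $\|Lf\|\asymp\|f\|$. Rescale $L$ so that $\|L1\|=1$.

**Step 2: all directions.** Write $f_{P,\xi}=\xi\cdot(X-P)$. The line $f_{1/3,1/3}$ passes through $P_0=(\frac38,\frac38)$. There are therefore an absolute $r_0\in(0,1)$ and two disjoint closed arcs of unit normals such that every line with one of these normals that meets $B(P_0,2r_0)$ belongs to the family $\{f_{a,b}\}$. By (5), we can choose normals $n_1,n_2$, one from each arc, such that

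$$\int_{B(P_0,2r_0)}\delta(P)^2\,dP\lesssim\varepsilon,\qquad\text{where }\delta(P)=d(f_{P,n_1})+d(f_{P,n_2}).$$

Let $V_P\subset V_E$ be the functions vanishing at $P$. For nonzero $f\in V_P$, Lemmas 2 and 3 give

$$\operatorname{dist}(\ell_f,LV_P)\lesssim\delta(P)+\operatorname{err}(f)^{1/2}.$$

The function $f=f_{P,\xi}$ also vanishes at $P'=P+r_0\xi^\perp$. The planes $V_P$ and $V_{P'}$ meet along $\mathbb Rf$ at an angle $\gtrsim1$, and $L$ has bounded distortion. So $d(f)\lesssim\delta(P)+\delta(P')+\operatorname{err}(f)^{1/2}$. On $\mathcal M=B(P_0,r_0)\times S^1$ we obtain

$$\int_{\mathcal M}d(f_{P,\xi})^2\,dP\,d\xi\lesssim\varepsilon. \tag{6}$$

**Step 3: orientation.** For each $f=f_{P,\xi}$ there is a sign $s_f$ with $\big\|\ell_f-s_fLf/\|Lf\|\big\|\le2d(f)$. By Lemma 1, the function $\psi=\mathbb P(\operatorname{sign}f\ne\operatorname{sign}Lf)$ has a fixed modulus of continuity on $\mathcal M$. The same lemma gives a constant $d_0$ such that, whenever $d(f)\le d_0$, we have $\psi<1/4$ if $s_f=1$ and $\psi>3/4$ if $s_f=-1$.

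By (6), for small $\varepsilon_0$ the points with $d\le d_0$ are so dense in $\mathcal M$ that $\psi$ never equals $1/2$. Since $\mathcal M$ is connected, we may replace $L$ by $-L$ if needed so that $\psi<1/2$ everywhere. Then $s_f=1$ whenever $d(f)\le d_0$. It follows that

$$r_f=\|Lf\|\,\ell_f-Lf\quad\text{satisfies}\quad\|r_f\|\lesssim d(f)$$

on all of $\mathcal M$, since this bound is trivial when $d(f)>d_0$.

**Step 4: from lines to points.** For $a,b\in\mathbb R^2$ at angle $\theta\in[0,\pi]$,

$$\int_{S^1}|\xi\cdot b|\,\mathbf 1\{\operatorname{sign}(\xi\cdot a)\ne\operatorname{sign}(\xi\cdot b)\}\,d\xi=2|b|(1-\cos\theta)\ge|b|\sin^2\theta .$$

Take $a=X-P$ and $b=G_E-\lambda_EP$, so that $\xi\cdot a=f$ and $\xi\cdot b=Lf$ for $f=f_{P,\xi}$. If these have different signs, then either $\operatorname{sign}f\neq\operatorname{sign}\ell_f$ or $|Lf|\le|r_f|$. Since $|a|,|b|\lesssim W$,

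$$\frac{\det(a,b)^2}{W^4}\lesssim\int_{S^1}\Big(\mathbf 1\{\operatorname{sign}f\ne\operatorname{sign}\ell_f\}+|Lf|\,\mathbf 1\{|Lf|\le|r_f|\}\Big)d\xi .$$

By part 3 of Lemma 1, the right side has expectation $\lesssim\int d(f_{P,\xi})^2d\xi$. On the left,

$$\det(a,b)=\det(X,G_E)+\det(P,\lambda_EX-G_E)$$

is affine in $P$, with gradient of length $|\lambda_EX-G_E|$. Its square therefore has integral $\gtrsim|\lambda_EX-G_E|^2$ over $B(P_0,r_0)$. Integrating in $P$ and using (6) proves (4).

If $\varepsilon=0$, then (4) gives $Lf=\lambda_Ef$. For almost every $f=f_{P,\xi}$ we also have $r_f=0$ and $\operatorname{err}(f)=0$. So $\lambda_Ef$ and $f$ have the same sign, and $\lambda_E>0$ almost surely. ∎

Since $\|W^2\|_4\lesssim1$, Hölder's inequality and (4) give

$$\|\lambda_EX-G_E\|_{4/3}\lesssim\sqrt{\varepsilon(E)}. \tag{7}$$

### A.4 A Common Denominator

Any two planes are linked through one intermediate plane, whatever the value of $p$. This is why the constants do not depend on the width.

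**Lemma 6.** *If $E$ and $E'$ share a unit vector $w$ and $\varepsilon(E),\varepsilon(E')\le\varepsilon_0$, then $\min_\pm\|\lambda_E\pm\lambda_{E'}\|^2\lesssim\varepsilon(E)+\varepsilon(E')$.*

*Proof.* Let $\delta^2=\varepsilon(E)+\varepsilon(E')$ and $f=w\cdot z$. Let $\lambda,g$ and $\lambda',g'$ be the images of $1,f$ under the two maps from Lemma 5. By (7) and Hölder's inequality,

$$q=\lambda'g-\lambda g'=\lambda'(g-\lambda f)-\lambda(g'-\lambda'f)$$

satisfies $\|q\|_1\lesssim\delta$.

The functions $\lambda,g,\lambda',g'$ are linear forms in $(1,X')$, for a marginal $X'$ of $z'$ of dimension $m\le4$. Their $L^2$ norms equal their Euclidean norms as forms on $\mathbb R^{m+1}$. The density of $X'$ is bounded below on a fixed ball, so the quadratic form $q$ has coefficients $O(\delta)$.

Restrict $q$ to the hyperplane $\ker\lambda\subset\mathbb R^{m+1}$. There it is the product of two linear forms, of norms $\operatorname{dist}(\lambda',\mathbb R\lambda)$ and $\operatorname{dist}(g,\mathbb R\lambda)$. The norm of such a product is comparable to the product of the norms. The second norm is $\gtrsim1$, because $L$ has bounded distortion. Hence $\operatorname{dist}(\lambda',\mathbb R\lambda)\lesssim\delta$, and the claim follows since both are unit vectors. ∎

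**Lemma 7.** *There are a unit $\lambda\in H$ and a function $\eta(w,v)\ge0$ of orthonormal pairs, with mean at most $3\,\mathrm{TD}_{avg}$ and supremum at most $3\,\mathrm{TD}_{max}$, for which the following holds. Put*

$$G=\Pi(\lambda z),\qquad\Delta=\lambda z-G,$$

*and let $\mathcal B(w,v,M)$ be the event that $|\lambda|,|w\cdot z|,|v\cdot z|,|w\cdot G|,|v\cdot G|$ are all at most $M$. For every $M\ge1$,*

$$\mathbb E\big[(w\cdot\Delta)^2;\,\mathcal B(w,v,M)\big]\lesssim M^4\eta(w,v). \tag{8}$$

*Proof.* The mean of $\varepsilon(E)$ over uniform planes is $\mathrm{TD}_{avg}$. By averaging, there are a plane $E_0$ and a unit $u\in E_0$ with

$$\varepsilon(E_0)+\mathbb E_w\,\varepsilon(\operatorname{span}(u,w))\le2\,\mathrm{TD}_{avg}.$$

When $w=\pm u$, we read $\operatorname{span}(u,w)$ as $E_0$. Let $\lambda=\lambda_{E_0}$ if $\varepsilon(E_0)\le\varepsilon_0$, and $\lambda=1$ otherwise. Set

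$$\eta(w,v)=\varepsilon(E_0)+\varepsilon(\operatorname{span}(u,w))+\varepsilon(\operatorname{span}(w,v)).$$

On $\mathcal B=\mathcal B(w,v,M)$ we have $|w\cdot\Delta|\le2M^2$, so we may assume $\eta\le\varepsilon_0$. Let $E=\operatorname{span}(w,v)$, $X=(w\cdot z,v\cdot z)$ and $\tilde G=(w\cdot G,v\cdot G)$. Apply Lemma 6 twice. After negating $(\lambda_E,G_E)$ if needed, $\|\lambda-\lambda_E\|\lesssim\sqrt\eta$. Then (7) gives $\|\lambda X-G_E\|_{4/3}\lesssim\sqrt\eta$.

For any $r\in L^2$ we have $\|\Pi r\|^2\le\|r\|_{4/3}\|\Pi r\|_4$, and so $\|\Pi r\|\lesssim\|r\|_{4/3}$ by Lemma 1. Since $\tilde G-G_E=\Pi(\lambda X-G_E)$, it follows that $\|\tilde G-G_E\|\lesssim\sqrt\eta$.

The event that $|\lambda-\lambda_E|$ or $|\tilde G-G_E|$ exceeds 1 has probability $O(\eta)$, so it contributes $O(M^4\eta)$ to (8). On the rest of $\mathcal B$ we have $W\lesssim M$, and

$$(w\cdot\Delta)^2\lesssim M^4\frac{|\lambda_EX-G_E|^2}{W^4}+M^2|\lambda-\lambda_E|^2+|\tilde G-G_E|^2 .$$

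Taking expectations and using (4) completes the proof. ∎

### A.5 Proof of Theorem 1

Take $\lambda,G,\Delta$ from Lemma 7. For unit $w$, Lemma 1 gives

$$\|w\cdot G\|\le\|\lambda\|_4\|w\cdot z\|_4\lesssim1,\qquad\|w\cdot\Delta\|_4\lesssim1. \tag{9}$$

It also gives $\mathbb P(\mathcal B(w,v,M)^c)\lesssim e^{-cM}$. By (8) and the Cauchy–Schwarz inequality,

$$\|w\cdot\Delta\|^2\lesssim M^4\eta(w,v)+e^{-cM/2}.$$

Average over $(w,v)$ with $M=C\log(2/\mathrm{TD}_{avg})$, or take the supremum with $M=C\log(2/\mathrm{TD}_{max})$. If the discrepancy is zero, let $M\to\infty$ instead. This proves both estimates.

If $\mathrm{TD}_{avg}=0$, then $\lambda z=G$, and $\lambda>0$ by Lemma 5 because $\varepsilon(E_0)=0$. The converse was shown in Section 4.1. ∎

## B Transferred Discrepancy versus CCA

### B.1 Lemma for Theorems 2 and 3

The left-hand inequalities follow from a soft-margin argument of the kind used in [14].

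**Lemma 8.** *For heads minimizing either the 0–1 risk or the logistic risk, $\mathrm{TD}_{avg}\lesssim D_{CCA}^{1/2}$ and $\mathrm{TD}_{max}\lesssim D_{max}^{1/3}$.*

*Proof.* The error of a head is at most its logistic risk divided by $\log2$. So for both training rules it suffices to exhibit a head on $z'$ with small logistic risk.

Let $f=w\cdot z$, $r=f-\Pi f$ and $\delta=\|r\|$. We may assume $\delta>0$. On the task $\operatorname{sign}(f-t)$, the head $(\Pi f-t)/\tau$ has margin at least $(|f-t|-|r|)/\tau$. Its logistic loss is therefore at most

$$e^{-|f-t|/2\tau}+\Big(1+\frac{|r|}\tau\Big)\mathbf 1\{|f-t|<2|r|\}.$$

The integral of this expression over $t\in\mathbb R$ is $4\tau+4|r|+4r^2/\tau$. For $\tau=\delta$ its expectation is $O(\delta)$. Averaging over $w$, with (1) and Jensen's inequality, gives the first bound.

For fixed $t$, the first term has expectation $O(\tau)$, because $f$ has bounded density. The indicator has expectation at most $2Ks+4\delta^2/s^2$ for all $s>0$, hence $O(\delta^{2/3})$. By the Cauchy–Schwarz inequality, the risk is $O(\tau+\delta^{2/3}+\delta^{4/3}/\tau)$. Taking $\tau=\delta^{2/3}$ gives the second bound. ∎

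A logistic head has error at least $\operatorname{err}(f)$, and $\varepsilon\log^k(2/\varepsilon)$ is increasing on $[0,1]$ up to a constant factor. The other inequalities in Theorems 1–3 therefore pass from 0–1 heads to logistic heads.

### B.2 Proof of Theorem 2

It remains to prove the right-hand inequality. Put $\gamma^2=\mathrm{TD}_{avg}+1/p$. We may assume that $\gamma$ is smaller than a suitable constant, so that $p$ is large. Take $\lambda,G,\Delta$ from Lemma 7.

**Step 1: averaging over directions.** By (9), we can write $G=m+AX'$, where $X'$ is a marginal of $z'$ of dimension at most $p$ and $|m|,\|A\|_{op}\lesssim1$. Assumption 2 for $z$ and $X'$ gives a random variable $J\ge0$ with

$$\frac{|z|^2+|G|^2}p\le C+J,\qquad\|J\|_4\lesssim p^{-1/2}. \tag{10}$$

Let $\Omega=\{|\lambda|\le10,\ J\le1\}$. Then $\mathbb P(\Omega^c)\le1/100+C/p^2$.

Fix an outcome in $\Omega$, and draw a uniform orthonormal pair $(w,v)$. By (10) and Markov's inequality, $\mathcal B(w,v,M)$ fails with probability at most $1/12$ when $M$ is a large constant. We also have

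$$\mathbb E_w(w\cdot\Delta)^2=\frac{|\Delta|^2}p,\qquad\mathbb E_w(w\cdot\Delta)^4\le\frac{3|\Delta|^4}{p^2}.$$

The Cauchy–Schwarz inequality now gives $\mathbb E_{w,v}[(w\cdot\Delta)^2\mathbf 1_{\mathcal B}]\ge|\Delta|^2/2p$. Averaging (8) over $(w,v)$ yields

$$\mathbb E\big[|\Delta|^2;\Omega\big]\lesssim p\,\mathrm{TD}_{avg}. \tag{11}$$

**Step 2: the denominator is almost constant.** We use the standard fact that an ellipsoid has a spherical section of half its dimension. Let $s^2$ be a median eigenvalue of $\operatorname{Cov}(G)$, so that $0\le s\lesssim1$. Order the eigenvectors by eigenvalue, and pair the $i$-th with the $(p+1-i)$-th. The span of each pair contains a unit vector along which $G$ has variance $s^2$. On the span of these $\lfloor p/2\rfloor$ vectors, the covariance is $s^2I$. Intersect this span with $m^\perp$ to obtain a subspace $F$ of dimension $k\ge p/4$.

Let $z_F,G_F,\Delta_F$ denote orthogonal projections onto $F$. Then $z_F$ is a marginal of $z$, and $G_F$ is $s$ times a marginal of $z'$. By Assumption 2, (11) and Markov's inequality, the following hold together with probability at least $1/2$:

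$$|\lambda|\le10,\qquad\frac{|z_F|}{\sqrt k}=1+O(\gamma),\qquad\frac{|G_F|}{\sqrt k}=s+O(\gamma),\qquad\frac{|\Delta_F|}{\sqrt k}=O(\gamma).$$

On this event, the identity $\lambda z_F=G_F+\Delta_F$ gives $|\lambda|=s+O(\gamma)$. So at least half the mass of $\lambda$ lies in two intervals of length $O(\gamma)$. By Assumption 1, $\lambda$ is either constant or has density at most $K/\sqrt{\operatorname{Var}\lambda}$. Hence $\operatorname{Var}\lambda\lesssim\gamma^2$.

Negate $(\lambda,G)$ if needed so that $\mathbb E\lambda\ge0$. Since $\|\lambda\|=1$, Lemma 1 and (10) give

$$\|\lambda-1\|_4\lesssim\gamma,\qquad\mathbb P(\Omega^c)\lesssim\gamma^4. \tag{12}$$

**Step 3: conclusion.** Since $G\in H^p$, (1) gives $D_{CCA}\le\mathbb E|z-G|^2/p$. On $\Omega$, write $z-G=(1-\lambda)z+\Delta$. By (10)–(12), this part of the expectation is $O(\gamma^2)$. By (10), the part on $\Omega^c$ is at most $2\|C+J\|\,\mathbb P(\Omega^c)^{1/2}\lesssim\gamma^2$. ∎

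### B.3 Proof of Theorem 3

The left-hand inequality is in Lemma 8. For the other, let $\varepsilon\in(0,1]$ be any number with $\varepsilon\ge\mathrm{TD}_{max}$. We keep the notation of B.2. Since $\gamma^2\le\varepsilon+1/p$, we may again assume that $\gamma$ is small.

Fix a unit vector $w$, and let $R=C\log(2/\varepsilon)\ge1$ with $C$ large. By Lemma 1, (9) and (12), the event

$$\Omega_w=\Omega\cap\{|w\cdot z|\le R,\ |w\cdot G|\le R\}$$

satisfies $\mathbb P(\Omega_w^c)\lesssim\gamma^4+\varepsilon^2$.

Applying (8) directly with $M=R$ would cost a factor $R^4$. We instead use tasks that give only a small weight to $w$. Draw a uniform orthonormal pair $(u,v)$ in $w^\perp$, and put

$$u_\pm=\frac{u\pm w/R}{\sqrt{1+R^{-2}}}.$$

Both pairs $(u_\pm,v)$ are orthonormal, and

$$(w\cdot\Delta)^2\le R^2\big[(u_+\cdot\Delta)^2+(u_-\cdot\Delta)^2\big].$$

Fix an outcome in $\Omega_w$, and let $M\ge10$ be a large constant. By (10), with probability at least $1/2$ over $(u,v)$, the numbers $|u\cdot z|,|v\cdot z|,|u\cdot G|,|v\cdot G|$ are all at most $M-1$. In that case both events $\mathcal B(u_\pm,v,M)$ hold. By (8),

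$$\mathbb E\big[(w\cdot\Delta)^2;\Omega_w\big]\le2R^2\,\mathbb E_{u,v}\sum_\pm\mathbb E\big[(u_\pm\cdot\Delta)^2;\mathcal B(u_\pm,v,M)\big]\lesssim R^2\varepsilon .$$

Combining this with (12), we obtain

$$\|w\cdot(z-G)\|^2\lesssim\|\lambda-1\|_4^2\,\|w\cdot z\|_4^2+R^2\varepsilon+\|w\cdot(z-G)\|_4^2\,\mathbb P(\Omega_w^c)^{1/2}\lesssim\varepsilon\log^2\frac2\varepsilon+\frac1p .$$

Since $w\cdot G\in H$, this bounds (1) for every unit $w$. Letting $\varepsilon$ decrease to $\mathrm{TD}_{max}$ completes the proof. ∎
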